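# A Trichotomy for Lyapunov-Nonexpansive Mappings on Doubly Convex Subsets of $L^p$, $p\neq 2$, and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real $L^p$ space with $1<p<\infty$ and $p\ne2$. Let $C$ be a nonempty closed convex subset whose image under the duality mapping is also convex, for example $C=E$. We prove that a self-mapping $S$ of $C$ which is nonexpansive with respect to the Lyapunov functional behaves in exactly one of three ways. Either it has no fixed point and all orbits tend to infinity; or it has a single, nonzero fixed point and $S^{2n}$ converges in norm, uniformly on bounded sets; or the closed affine hull of its fixed points is the range of a contractive linear projection and $S$ is asymptotically a linear isometry. For a sequence of such mappings satisfying the NST\*-condition and having a single, nonzero common fixed point, Mann iteration with weights bounded away from $0$ and $1$ converges strongly, with no projection step and under arbitrary errors tending to zero. Both theorems fail for $p=2$. An explicit example shows that strong convergence can fail when the only fixed point is the origin.

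## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J:E\to E^*$. Its Lyapunov functional is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$
Following Wei and Cho [1], we call $S:C\to C$ nonexpansive with respect to the Lyapunov functional, or *$\phi$-nonexpansive*, if
$$\phi(Sx,Sy)\le\phi(x,y),\qquad x,y\in C. \tag{1.2}$$
Its fixed point set is written $F(S)$. In a Hilbert space, (1.2) is ordinary nonexpansiveness. In $L^p$ the class contains the linear isometries and many nonlinear mappings, such as $x\mapsto|x|$ and those of Sections 4 and 5.

The classical way to approximate a fixed point is the iteration of Mann [2],
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sx_n. \tag{1.3}$$
Genel and Lindenstrauss [3] showed that it need not converge strongly in a Hilbert space. Uniqueness of the fixed point does not help there, even if one passes to Cesàro means [4]. Nakajo and Takahashi [5] enforced strong convergence by adding a projection step, and Matsushita and Takahashi [6] carried that method to Banach spaces.

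Extending [1], Plubtieng and Sriprad [7] studied the scheme
$$\begin{gathered}
z_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JT_n(x_n+e_n)\big),\\
H_n=\{z\in C:\phi(z,Sz_n)\le\phi(z,z_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,x_n+e_n)\},\\
W_n=\{z\in C:\langle z-x_n,Jx_0-Jx_n\rangle\le0\},\qquad x_{n+1}=\Pi_{H_n\cap W_n}x_0,
\end{gathered}\tag{1.4}$$
where $\Pi$ is the generalized projection, $e_n\to0$, and $S$ is $\phi$-nonexpansive and weakly sequentially continuous. The $T_n$ are relatively nonexpansive and satisfy the *NST\*-condition* of [8]: if $\{w_n\}\subset C$ is bounded and
$$\|w_n-T_nw_n\|\to0,\qquad\|w_{n+1}-w_n\|\to0, \tag{1.5}$$
then every weak cluster point of $\{w_n\}$ lies in $\bigcap_nF(T_n)$. Kocourek, Takahashi and Yao [9] obtained fixed point and weak convergence theorems for a class of mappings containing (1.2).

In these works the conclusions are modelled on Hilbert space. They leave open how $\phi$-nonexpansive mappings actually behave in other spaces, and when the projection step is needed for them. We address these questions in $L^p$, $p\ne2$, for closed sets $C$ such that $C$ and $JC$ are both convex. The answer is quite different from the Hilbert space theory.

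* A fixed point set with at least two points has a contractively complemented *linear* subspace as its closed affine hull (Theorem 3.1). In a Hilbert space every closed convex set is a fixed point set.
* If the fixed point is unique and nonzero, the Picard iterates $S^{2n}$ converge in norm, uniformly on bounded sets (Theorem 3.2). Mann iteration with weights bounded away from $0$ and $1$ then converges strongly under any errors tending to zero, also for families satisfying the NST\*-condition (Theorem 3.3). No compactness, strict contractivity or weak continuity is assumed.
* If there is no fixed point, then $\|S^nx\|\to\infty$ (Theorem 3.2). For nonexpansive mappings of proper metric spaces, Całka [10] showed that unbounded orbits escape in this way. In $\ell_2$ the statement is false, by an example of Edelstein [11].
* In the remaining case the norm of every linear combination of orbits converges (Theorem 3.2).

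The results closest to Theorem 3.1 are the descriptions of contractively complemented subspaces by Andô [12], Bernau and Lacey [13] and Calvert [14], and the classification of doubly autoparallel submanifolds of a finite probability simplex by Nagaoka [15] and by Ohara and Ishi [16]. The idea of differentiating one affine structure along the other appears in [13, 16]. Those works start from a subspace or a submanifold, whereas we start from a convex set which may have no relative interior.

## 2. Preliminaries

The mappings $J$ and $J^{-1}$ are homogeneous and uniformly continuous on bounded sets. Hence $\phi$ is uniformly continuous on bounded sets. Using the same letter for the Lyapunov functional of $E^*$, we have
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\qquad\phi(Jy,Jx)=\phi(x,y). \tag{2.1}$$

We call $G\subset E$ *doubly convex* if $G$ and $JG$ are convex. Examples are $E$, balls centred at $0$, and the positive cone of $L^p$. The closed affine hull of $G$ is denoted by $\overline{\operatorname{aff}}\,G$. By (2.1), if $S:C\to C$ is $\phi$-nonexpansive, then so is $S^*=JSJ^{-1}:JC\to JC$.

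**Lemma 2.1** (Kamimura and Takahashi [17]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

It follows that $\phi$-nonexpansive mappings are bounded and uniformly continuous on bounded sets.

**Lemma 2.2** (Calvert [14]). *A closed subspace $Y$ of $E$ is the range of a contractive linear projection if and only if $JY$ is a linear subspace.*

For $t\in[0,1]$ put $[x,y]_t=(1-t)x+ty$ and $\Delta_t(x,y)=(1-t)\|x\|^2+t\|y\|^2-\|[x,y]_t\|^2$. For every $w$,
$$(1-t)\phi(x,w)+t\phi(y,w)=\Delta_t(x,y)+\phi([x,y]_t,w). \tag{2.2}$$

**Lemma 2.3.** *Let $C$ be closed and doubly convex, and let $S,S_n:C\to C$ be $\phi$-nonexpansive.*

(a) *The set $F(S)$ is closed and doubly convex, and*
$$\phi\big([Sx,Sy]_t,\,S[x,y]_t\big)\le\Delta_t(x,y)-\Delta_t(Sx,Sy). \tag{2.3}$$

(b) *Suppose that $\{x_n\},\{y_n\}\subset C$ are bounded, $x_n-S_nx_n\to0$, $y_n-S_ny_n\to0$ and $t_n\in[0,1]$. Then $w_n-S_nw_n\to0$, both for $w_n=[x_n,y_n]_{t_n}$ and for $w_n=J^{-1}[Jx_n,Jy_n]_{t_n}$.*

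*Proof.* Let $w=[x,y]_t$. By (1.2) and (2.2), $(1-t)\phi(Sx,Sw)+t\phi(Sy,Sw)\le\Delta_t(x,y)$. Applying (2.2) to the left side gives (2.3). The other assertions follow from (2.3) and Lemma 2.1, applied in $E$ and in $E^*$. □

Let $B\subset C$ be nonempty and bounded, with $S(B)\subset B$. An *invariant mean* on $B$ is a positive linear functional $m$ on $\ell_\infty(B)$ with $m(1)=1$ and $m(f\circ S)=m(f)$. Any points $x_n\in B$ and any free ultrafilter $\mathcal U$ give one:
$$m(f)=\lim_{\mathcal U}\frac1n\sum_{j<n}f(S^jx_n). \tag{2.4}$$
We use the following observation for nonnegative $f,g\in\ell_\infty(B)$:
$$\text{if } m(f)=0,\text{ and } f(y_n)\to0\text{ always implies }g(y_n)\to0,\text{ then }m(g)=0. \tag{2.5}$$
Indeed, for each $\varepsilon>0$ there is a constant $M$ with $g\le\varepsilon+Mf$. For bounded $g:B\to E$, the vector $m(g)\in E$ is defined weakly, by reflexivity. The next proof is Takahashi's invariant mean argument [18], used in both $E$ and $E^*$.

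**Lemma 2.4.** *Let $C$ be closed and doubly convex, let $S:C\to C$ be $\phi$-nonexpansive, and let $m$ be an invariant mean on $B$. If $g:B\to C$ is bounded and $m(\|S\circ g-g\circ S\|)=0$, then*
$$m(g)\in F(S),\qquad m(Jg)\in JF(S).$$
*In particular, $S$ has a fixed point if it has a bounded orbit.*

*Proof.* The point $v=m(g)$ belongs to $C$, and $\Phi(w)=m(\phi(g,w))$ satisfies $\Phi(w)=\Phi(v)+\phi(v,w)$. Moreover,
$$\Phi(Sv)=m(\phi(g\circ S,Sv))=m(\phi(S\circ g,Sv))\le\Phi(v).$$
Thus $Sv=v$. By (2.5), $m(\|S^*\circ Jg-Jg\circ S\|)=0$, so the same computation applies to $Jg$ and $S^*$. For the last assertion take $g(x)=x$. □

*From now on, unless stated otherwise, $E=L^p(\mu)$ with $\mu$ an arbitrary measure, $1<p<\infty$ and $p\ne2$.* Let $q$ be the conjugate exponent. An ultrapower $E_{\mathcal U}$ is again an $L^p$ space, with dual $(E^*)_{\mathcal U}$ [19]. Its duality mapping therefore acts termwise on representing sequences.

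For real $a,b$ and $r>0$ write
$$a^{\langle r\rangle}=|a|^r\operatorname{sgn}a,\qquad a\oplus_rb=\big(a^{\langle r\rangle}+b^{\langle r\rangle}\big)^{\langle1/r\rangle}.$$
With $r=p-1$ we have $Jx=\|x\|^{2-p}x^{\langle r\rangle}$ for $x\neq0$. Hence, *if $G$ is doubly convex, the cone $\bigcup_{c>0}cG$ is closed under both $+$ and $\oplus_{p-1}$.*

Let $r\ne1$. The numbers $a+b$ and $a\oplus_rb$ have the same sign. The function $\rho(\tau)=(1\oplus_r\tau)/(1+\tau)$ satisfies
$$\rho(1/\tau)=\rho(\tau),\qquad(\log\rho)'(\tau)=\frac{|\tau|^{r-1}-1}{(1+\tau^{\langle r\rangle})(1+\tau)}\qquad(\tau\ne0,-1),$$
so it is strictly monotone on $(-1,1]$. Consequently,
$$\text{if }a+b\ne0,\text{ then }\frac{a\oplus_rb}{a+b}\text{ determines the ratio }a:b\text{ up to interchanging }a\text{ and }b. \tag{2.6}$$

Fix $k\ge1$. Let $\mathcal H$ be the space of continuous $f:\mathbb R^k\to\mathbb R$ with $f(c\xi)=cf(\xi)$ for all real $c$, normed by the supremum over the unit sphere. Let $\Gamma_r\subset\mathcal H$ be the smallest set containing the coordinate functions and closed under positive multiples, $+$ and $\oplus_r$. Subtraction is not allowed in forming $\Gamma_r$.

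**Lemma 2.5.** *If $r>0$ and $r\ne1$, the linear span of $\Gamma_r$ is dense in $\mathcal H$.*

*Proof.* Let $\gamma$ be a finite signed Borel measure on the sphere which annihilates $\Gamma_r$. It suffices to show that $\gamma$ annihilates $\mathcal H$. Below, $\psi$ denotes a bounded Borel function.

*Step 1 (Two functions with the same sign).* Let $x,z\in\Gamma_r$ with $\operatorname{sgn}x=\operatorname{sgn}z$. Put $e=x+z$, and put $h=(z-x)/e\in(-1,1)$ on $\{e\ne0\}$. For $|t|<1$ and $s\ge0$, the functions $e(1+th)$ and $e\,(s+(1+th)^r)^{1/r}$ belong to $\Gamma_r$. Differentiation at $s=0$ gives
$$\int e\,(1+th)^{1-r}\,d\gamma=0.$$
None of the binomial coefficients $\binom{1-r}{j}$ vanishes. So the image of $e\gamma$ under $h$ has all moments zero, and is the zero measure. Since $x=e(1-h)/2$ and $z/x=(1+h)/(1-h)$, we obtain
$$\int_{\{x\ne0\}}x\,\psi(z/x)\,d\gamma=0. \tag{2.7}$$

*Step 2 (Two arbitrary functions).* Let $a,b\in\Gamma_r$. Let $\kappa$ be the finite signed measure on $\mathbb R\setminus\{0\}$ which is the image of $\operatorname{sgn}(a)|ab|^{1/2}\gamma$ under $\tau=b/a$. For $s>0$ put
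$$\sigma_s(\tau)=s^2/\tau,\qquad w_s(\tau)=(s+\tau)|\tau|^{-1/2}.$$
Apply (2.7) to $x=sa+b$ and $z=(sa)\oplus_rb$. By (2.6), if $\psi\circ\sigma_s=\psi$, then $1_{\{ab\ne0\}}\psi(b/a)$ is a Borel function of $z/x$ on $\{x\ne0\}$. Hence the finite measure $w_s\kappa$ annihilates every such $\psi$. This means that $\sigma_s$ carries $w_s\kappa$ to $-w_s\kappa$.

The function $|w_s|$ is $\sigma_s$-invariant and vanishes only at $-s$, which is fixed by $\sigma_s$. Thus $|\kappa|$ is invariant under each $\sigma_s$, and so under the dilations $\sigma_s\sigma_1$. Being finite, it is zero. Therefore $\int_{\{ab\ne0\}}a\,\psi(b/a)\,d\gamma=0$. Since $\int a\,d\gamma=0$, we also get $\int_{\{b=0\}}a\,d\gamma=0$. Altogether,
$$\int_{\{a\ne0\}}a\,\psi(b/a)\,d\gamma=0. \tag{2.8}$$

*Step 3 (Conclusion).* By Fubini's theorem there is a linear form $a$ with positive coefficients such that $|\gamma|(\{a=0\})=0$. For any linear form $y$, we have $y+Ma\in\Gamma_r$ when $M$ is large. So (2.8) gives $\int a\exp(iy/a)\,d\gamma=0$. By uniqueness of the Fourier transform, the image of $a\gamma$ under $\xi\mapsto\xi/a(\xi)$ is zero. Every $f\in\mathcal H$ satisfies $f(\xi)=a(\xi)f(\xi/a(\xi))$ where $a(\xi)\neq0$, whence $\int f\,d\gamma=0$. □

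In the rest of the paper, $r=p-1$.

**Lemma 2.6.** *Let $u\ne0$ and let $\{x_n\}\subset E$ be bounded. If $J[u,x_n]_t-[Ju,Jx_n]_t\to0$ for every rational $t\in[0,1]$, then $\operatorname{dist}(x_n,\mathbb Ru)\to0$.*

*Proof.* Passing to a subsequence and an ultrapower, it suffices to prove that $x\in\mathbb Ru$ whenever $J$ is affine on the segment from $u$ to $x$. Put $h=x-u$. At almost every point, for all small $t\ge0$,
$$\|u+th\|^{2-p}(u+th)^{\langle r\rangle}=Ju+t(Jx-Ju).$$
Where $u=0$ and $h\ne0$, the left side has exact order $t^r$ and the right side is linear in $t$. So $h=0$ almost everywhere on $\{u=0\}$.

Suppose that $h/u$ takes values $\xi_1\ne\xi_2$ at two points where the identity holds. Dividing the two identities gives
$$\Big(\frac{1+t\xi_1}{1+t\xi_2}\Big)^r=\frac{1+t\beta_1}{1+t\beta_2}$$
for some constants $\beta_1,\beta_2$. Then $\tau^r$ is a linear fractional function of $\tau$ on an interval. This is impossible, because its Schwarzian derivative is $(1-r^2)/(2\tau^2)\neq0$. Hence $h/u$ is constant. □

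## 3. Main Results

We first prove the geometric theorem, and then deduce the two theorems on iteration.

**Theorem 3.1.** *Let $E=L^p(\mu)$, $1<p<\infty$, $p\ne2$, and let $G\subset E$ be doubly convex with at least two points. Then $\overline{\operatorname{aff}}\,G$ contains $0$ and is the range of a contractive linear projection.*

*Proof.* The argument has five steps.

*Step 1 ($Y=\overline{\operatorname{span}}\,G$ is the range of a contractive linear projection).* Let $Z=\overline{\operatorname{span}}\,JG$ and $a_1,\dots,a_k\in G$. We have $f(a_1,\dots,a_k)\in Y$ for $f\in\Gamma_r$, and hence for all $f\in\mathcal H$ by Lemma 2.5. Taking $f(\xi)=(\sum c_i\xi_i^{\langle r\rangle})^{\langle1/r\rangle}$ with real $c_i$, we find that $J^{-1}Z\subset Y$. The same argument in $L^q$ gives $JY\subset Z$. So $JY=Z$, and Lemma 2.2 applies.

It remains to show that $0\in\overline{\operatorname{aff}}\,G$. Suppose not. Then some $\ell\in E^*$ is identically $1$ on $G$. In particular, distinct points of $G$ are linearly independent.

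*Step 2 ($G$ contains distinct points $x,z$ with $\operatorname{sgn}x=\operatorname{sgn}z$).* Take distinct $a,b\in G$. Then $G$ contains $x=(a+b)/2$ and a positive multiple $z$ of $a\oplus_rb$, and these have the same sign. If $x=z$, then by (2.6) the pointwise ratio $a:b$ takes at most three values off a null set. In that case $\operatorname{sgn}[a,b]_t$ is independent of $t$ on some interval, and we choose two points of the corresponding segment.

*Step 3 (Reduction to positive functions).* Put $e=(x+z)/2$, and put $h=(z-x)/(z+x)$ on $\{e\ne0\}$. After rescaling $G$ and $\ell$, assume that $\|e\|=1$. The image $\nu$ of $|e|^p\mu$ under $h$ is a probability measure on $[-1,1]$. It is not a point mass, because $x$ and $z$ are linearly independent.

The linear isometries
$$V:L^p(\nu)\to E,\quad Vy=e\,(y\circ h),\qquad W:L^q(\nu)\to E^*,\quad Wy=e^{\langle r\rangle}(y\circ h)$$
satisfy $JV=WJ$. So $V^{-1}G$ is doubly convex. We may therefore assume that $E=L^p(\nu)$ and that $G$ contains the functions $\xi\mapsto1+t\xi$ for $|t|\le1$.

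Let $G_0$ consist of the members of $G$ which are bounded above and below by positive constants. For $y\in G_0$ define
$$b_y=\Big(\frac y{\|y\|}\Big)^{2-p}\ell+(p-2)\frac y{\|y\|^2}\in L^1(\nu). \tag{3.1}$$

*Step 4 ($b_y$ does not depend on $y$).* The derivative of $J^{-1}$ at $Jy$ in a bounded direction $d$ is
$$\frac1{p-1}\left[\Big(\frac y{\|y\|}\Big)^{2-p}d+(p-2)\frac{\langle y,d\rangle}{\|y\|^2}\,y\right].$$
For $z\in G_0$ and $s\in[0,1]$ we have $\langle J^{-1}[Jy,Jz]_s,\ell\rangle=1$. Differentiating at $s=0$ and using $\langle y,\ell\rangle=1$, we get
$$\int b_y\,Jz\,d\nu=\int b_y\,Jy\,d\nu=p-1.$$
Thus $g=b_y-b_1$ satisfies $\int gz^r\,d\nu=0$ for every $z$ in the cone $K_0=\bigcup_{c>0}cG_0$. This cone is closed under $+$ and $\oplus_r$.

Replacing $z$ by $1+\varepsilon z$ and differentiating at $\varepsilon=0$ gives $\int gz\,d\nu=0$ for all $z\in K_0$. Take $z=(s+(1+t\xi)^r)^{1/r}$. As in Step 1 of Lemma 2.5, all moments of $g\nu$ vanish. Hence $g=0$.

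*Step 5 (A contradiction).* Put $N_t=\|1+t\xi\|$. By Step 4 and continuity in $t$, for $\nu$-almost every $\xi$ and all $|t|<1$,
$$\ell(\xi)\left[\Big(\frac{1+t\xi}{N_t}\Big)^{2-p}-1\right]=(2-p)\left[\frac{1+t\xi}{N_t^2}-1\right]. \tag{3.2}$$
Differentiation at $t=0$ gives $\ell(\xi)(\xi-\bar\xi)=\xi-2\bar\xi$, where $\bar\xi=\int\xi\,d\nu$.

Let $\eta$ be a point of largest modulus in the support of $\nu$. Then $|\bar\xi|<|\eta|$. Letting $\xi\to\eta$ through points where (3.2) holds, we obtain
$$\lambda\big[(y_t/N_t)^{2-p}-1\big]=(2-p)\big[y_t/N_t^2-1\big],\qquad y_t=1+t\eta,\quad\lambda=\frac{\eta-2\bar\xi}{\eta-\bar\xi}. \tag{3.3}$$
Both sides are real analytic for $|t|<1/|\eta|$, so (3.3) holds on that interval. As $t\to-1/\eta$, we have $y_t\to0$ and $N_t\to\|1-\xi/\eta\|>0$.

If $p>2$, this forces $\lambda=0$, and then $y_t=N_t^2$ identically. If $p<2$, it forces $\lambda=2-p$, and then $y_t^{p-1}=N_t^p$ identically. Each identity contradicts the two limits. □

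**Theorem 3.2.** *Let $E=L^p(\mu)$, $1<p<\infty$, $p\ne2$. Let $C\subset E$ be nonempty, closed and doubly convex, and let $S:C\to C$ be $\phi$-nonexpansive. Then exactly one of the following holds.*

(i) *$F(S)=\emptyset$, and $\|S^nx\|\to\infty$ for every $x\in C$.*

(ii) *$F(S)=\{u\}$ with $u\ne0$, and $S^{2n}$ converges in norm, uniformly on bounded subsets of $C$, to a mapping $Q:C\to C\cap\mathbb Ru$ with $SQx=2u-Qx$.*

(iii) *$\overline{\operatorname{aff}}\,F(S)$ is the range of a contractive linear projection, and*
$$\lim_{n\to\infty}\Big\|\sum_{i=1}^kc_iS^nx_i\Big\| \tag{3.4}$$
*exists for all $x_1,\dots,x_k\in C$ and all real $c_1,\dots,c_k$.*

In case (ii), $(S^nx+S^{n+1}x)/2\to u$. Moreover, $S^nx\to u$ for every $x$ unless $S$ interchanges two points of the line $\mathbb Ru$. In case (iii), (3.4) defines a seminorm on formal linear combinations of points of $C$, and $S$ induces a linear mapping which preserves it. This is what we mean by saying that $S$ is asymptotically a linear isometry.

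*Proof.* By Lemma 2.3 and Theorem 3.1, exactly one of the three descriptions of $F(S)$ applies. Steps 1 and 2 prove the remaining assertion of (ii), Step 3 that of (i), and Steps 4 and 5 that of (iii).

*Step 1 (If $F(S)=\{u\}$, then $J$ is affine in the mean on segments from $u$).* Let $B=\{x\in C:\phi(x,u)\le R\}$, where $R>0$, and let $m$ be an invariant mean on $B$. Put
$$g_t(x)=[u,x]_t,\qquad k_t(x)=[Ju,Jx]_t.$$
By (2.3),
$$\phi(g_t(Sx),Sg_t(x))\le\Delta_t(u,x)-\Delta_t(u,Sx),$$
and the right side has mean zero. By (2.5), Lemma 2.4 applies to $g_t$. Hence
$$m(g_t)=u,\qquad m(Jg_t)=Ju\qquad(0\le t\le1). \tag{3.5}$$

Let $a(t)=m(\|g_t\|^2)-\|u\|^2$. Uniform continuity of $J$ allows differentiation under $m$, and (3.5) gives
$$ta'(t)=2\,m\big(\langle g_t-u,Jg_t\rangle\big)=2a(t).$$
Thus $m(\|g_t\|^2)=\|u\|^2+ct^2$, where $c=m(\|x\|^2)-\|u\|^2$. The same argument for $S^*$ gives $m(\|k_t\|^2)=\|u\|^2+ct^2$, with the same $c$. Expanding and using (3.5) at $t=1$, we also find $m(\langle g_t,k_t\rangle)=\|u\|^2+ct^2$. Therefore
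$$m\big(\phi(g_t,J^{-1}k_t)\big)=0\qquad(0\le t\le1). \tag{3.6}$$

*Step 2 (Convergence in case (ii)).* Let
$$I=\{z\in C\cap\mathbb Ru:Sz=2u-z,\ S^2z=z\},\qquad D(x)=\inf_{z\in I}\phi(x,z).$$
The set $I$ is closed, contains $u$, and satisfies $S(I)=I$. Hence $D\circ S\le D$.

We claim that $m(D)=0$ for every invariant mean on $B$. Enumerate the rationals of $[0,1]$ as $\{t_j\}$ and set
$$\Theta(x)=\phi(x,u)-\phi(Sx,u)+\sum_j2^{-j}\phi\big(g_{t_j}(x),J^{-1}k_{t_j}(x)\big)\ge0.$$
By (3.6), $f=\Theta+\Theta\circ S+\Theta\circ S^2$ has mean zero.

Suppose that $y_n\in B$ and $f(y_n)\to0$. By Lemmas 2.1 and 2.6, the distances of $y_n$, $Sy_n$ and $S^2y_n$ from $\mathbb Ru$ tend to zero. So $\{y_n\}$ is relatively compact. For each of its cluster points $y$, the points $y,Sy,S^2y$ lie on $\mathbb Ru$. They are equidistant from $u$, because $\phi(\cdot,u)=\|\cdot-u\|^2$ on this line. Since $u$ is the only fixed point, it follows that $y\in I$. Hence $D(y_n)\to0$, and (2.5) proves the claim.

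If $\sup_BD\circ S^n$ did not tend to zero, there would be $\varepsilon>0$ and $x_n\in B$ with $D(S^jx_n)\ge\varepsilon$ for all $j\le n$. The mean (2.4) would then have $m(D)\ge\varepsilon$.

Thus, given $\varepsilon>0$, there is $N$ such that each $x\in B$ has some $z\in I$ with $\phi(S^{2N}x,z)<\varepsilon$. Then $\phi(S^{2n}x,z)<\varepsilon$ for all $n\ge N$. By Lemma 2.1, $\{S^{2n}\}$ is uniformly Cauchy on $B$, and its limit takes values in $I$. Since $R$ was arbitrary, (ii) follows.

*Step 3 (Escape in case (i)).* Let $F(S)=\emptyset$ and $x_n=S^nx$. By Lemma 2.4, $\{x_n\}$ is unbounded. Suppose that it has a bounded subsequence $\{x_{n_k}\}$. By (1.2) and (2.1), there is $M$ such that, for all $n$ and $k$,
$$\big|\|x_{n+1}\|-\|x_n\|\big|\le M,\qquad\big|\|x_{n+n_k}\|-\|x_n\|\big|\le M. \tag{3.7}$$
Put $R_k=\max_{n\le n_k}\|x_n\|$, so that $R_k\to\infty$. Choose $l_k$ with $2l_k\le n_k$ and $\|x_{2l_k}\|\ge R_k-M$.

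In $E_{\mathcal U}$, let $\tilde C$ be the closure of the set of classes $[y_k/R_k]$ with $y_k\in C$ and $\|y_k\|=O(R_k)$. It is doubly convex and contains $0=[x/R_k]$. Define
$$T[y_k/R_k]=[S^{l_k}y_k/R_k],\qquad T'[y_k/R_k]=[S^{n_k-l_k}y_k/R_k].$$
The representing sequences are bounded, since $\|S^ny\|\le\|x_n\|+\|x\|+\|y\|$. As $\phi$ is $2$-homogeneous, $T$ and $T'$ are well defined and $\phi$-nonexpansive. They extend to commuting self-mappings of $\tilde C$. By (3.7), $\|x_{jl_k}\|\le R_k+jM$. Hence
$$T'T0=0,\qquad\|T^20\|=1,\qquad\|T^j0\|\le1\quad(j\ge0).$$

The set $G=F(T'T)$ is closed, doubly convex and $T$-invariant, and it contains $0$. The mapping $T$ preserves $\phi$ on $G$, because there
$$\phi(a,b)=\phi(T'Ta,T'Tb)\le\phi(Ta,Tb)\le\phi(a,b).$$
By Lemma 2.4, $F_0=F(T|_G)$ is nonempty.

For $z\in F_0$, the equality $\phi(z,T0)=\phi(z,0)$ reads $\|T0\|^2=2\langle z,JT0\rangle$. If $0\in\overline{\operatorname{aff}}\,F_0$, this gives $T0=0$. Otherwise Theorem 3.1 and Step 2 apply to $T|_G$, so that $\{T^{2j}0\}$ converges and
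$$\phi(T^20,0)=\phi(T^{2j+2}0,T^{2j}0)\to0.$$
In both cases $T^20=0$, a contradiction.

*Step 4 (Almost-orbits in case (iii)).* Following Bruck [20], call a bounded sequence $\{y_n\}\subset C$ an *almost-orbit* if $\sup_j\|y_{n+j}-S^jy_n\|\to0$. Let $\{y_n\}$ and $\{y'_n\}$ be almost-orbits, and let $\Psi$ be $\phi$ or $\Delta_t$. By (1.2) and (2.3), uniformly in $j$,
$$\Psi(y_{n+j},y'_{n+j})=\Psi(S^jy_n,S^jy_n')+o(1)\le\Psi(y_n,y_n')+o(1).$$
So $\Psi(y_n,y_n')$ converges. Applying (2.3) to $S^j$ now shows that $\{[y_n,y'_n]_t\}$ is an almost-orbit. The same holds for $S^*$, whose almost-orbits are the sequences $\{Jy_n\}$.

The set of $z$ for which $\|y_n\|^2-2\langle z,Jy_n\rangle$ converges is closed and affine. It contains $F(S)$, since $\phi(z,y_n)$ converges for $z\in F(S)$. It therefore contains $0$. Hence $\|y_n\|$ converges for every almost-orbit, and so does $\langle y_n,Jy_n'\rangle$.

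*Step 5 (Existence of the limit (3.4)).* Let $\mathcal K$ be the set of sequences $\{cy_n+o(1)\}$ in $E$, and $\mathcal K^*$ the set of sequences $\{cJy_n+o(1)\}$ in $E^*$, where $c\ge0$ and $\{y_n\}$ is an almost-orbit. By Step 4, both are closed under addition, and the pairing of a member of $\mathcal K$ with a member of $\mathcal K^*$ converges.

The mapping $v\mapsto v^{\langle r\rangle}$ and its inverse are uniformly continuous on bounded sets. Since the norms of almost-orbits converge, this mapping carries $\mathcal K$ onto $\mathcal K^*$. Thus $\mathcal K$ is closed under $\oplus_r$, and $\mathcal K^*$ under $\oplus_{1/r}$.

Put $X_n=(S^nx_1,\dots,S^nx_k)$, with powers taken componentwise. The bilinear forms
$$\Lambda_n(f,f')=\int f(X_n)\,f'\big(X_n^{\langle r\rangle}\big)\,d\mu$$
are uniformly bounded on $\mathcal H\times\mathcal H$, and they converge on $\Gamma_r\times\Gamma_{1/r}$. By Lemma 2.5 they converge everywhere. For $f(\xi)=\sum c_i\xi_i$ and $f'(\xi)=f(\xi^{\langle1/r\rangle})^{\langle r\rangle}$, we have $\Lambda_n(f,f')=\|\sum c_iS^nx_i\|^p$. □

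In the next theorem the errors need not be summable or known, and boundedness of the iterates is not assumed.

**Theorem 3.3.** *Let $E$ and $C$ be as in Theorem 3.2. Let $S_n:C\to C$ be $\phi$-nonexpansive mappings satisfying the NST\*-condition. Suppose that $F=\bigcap_nF(S_n)$ is nonempty and $0\notin\overline{\operatorname{aff}}\,F$. Then $F$ is a single point $u\ne0$, and every sequence in $C$ satisfying*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S_nx_n+e_n \tag{3.8}$$
*converges strongly to $u$, provided that*

(i) *$\beta\le\alpha_n\le1-\beta$ for some $\beta>0$;*

(ii) *$\|e_n\|\to0$.*

*Proof.* The set $F$ is doubly convex, so Theorem 3.1 gives $F=\{u\}$ with $u\neq0$. For given integers $n_j\to\infty$, let $\mathcal Z$ be the set of bounded sequences $\{z_j\}\subset C$ such that
$$\lim_{j\to\infty}\|z_j-S_{n_j-k}z_j\|=0\quad\text{for every }k\ge1.$$

*Step 1 (Members of $\mathcal Z$ converge weakly to $u$).* Let $v$ be a weak cluster point of $\{z_j\}\in\mathcal Z$. After passing to a subsequence and relabelling, we may assume that $z_j\rightharpoonup v$, that $\|z_j-S_{n_j-k}z_j\|\le1/j$ for $1\le k\le2j$, and that the intervals $[n_j-2j,n_j]$ are disjoint. On the $j$th interval put
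$$w_n=[u,z_j]_{t_n},\qquad t_n=1-|n-n_j+j|/j.$$
Put $w_n=u$ for all other $n$. Then $w_{n+1}-w_n\to0$, and $w_n-S_nw_n\to0$ by Lemma 2.3(b). Since $w_{n_j-j}=z_j$, the NST\*-condition gives $v=u$.

*Step 2 (They converge strongly).* By Lemma 2.3(b), the image of $\mathcal Z$ in any ultrapower $E_{\mathcal U}$ is doubly convex. It contains $u$. By Step 1 it lies in the hyperplane $\langle\cdot,Ju\rangle=\|u\|^2$, which misses $0$. By Theorem 3.1 it equals $\{u\}$. This holds for every free ultrafilter, so $\|z_j-u\|\to0$.

*Step 3 (A descent inequality).* Put $V_n=\phi(x_n,u)$ and
$$d_n=(1-\alpha_n)\big[\phi(x_n,u)-\phi(S_nx_n,u)\big]+\Delta_{1-\alpha_n}(x_n,S_nx_n).$$
Both summands are nonnegative. By (2.2), $\phi(x_{n+1}-e_n,u)=V_n-d_n$. Together with (2.1), this gives
$$V_{n+1}\le V_n-d_n+\varepsilon_n\big(1+\sqrt{V_n}\big),\qquad\text{where }\varepsilon_n\to0. \tag{3.9}$$

*Step 4 ($V_n\to0$).* Suppose that $V=\limsup V_n\in(0,\infty]$. Choose $n_j\to\infty$ with $V_{n_j}\to V$. If $V=\infty$, require also that $V_{n_j}=\max_{n\le n_j}V_n$. Put
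$$R_j=1+\sqrt{V_{n_j}},\qquad z_j=[u,x_{n_j}]_{1/R_j}.$$
For each fixed $k\ge1$ we have $V_{n_j-k}\le V_{n_j}+o(1)$. Summing (3.9) over $n_j-k\le n<n_j$ yields $d_{n_j-k}=o(R_j)$.

Write $n=n_j-k$. Both $x_n$ and $S_nx_n$ are $O(R_j)$. By (2.2) with $w=x_{n+1}-e_n$, condition (i), and Lemma 2.1 applied after division by $R_j$, we get $\|x_n-S_nx_n\|=o(R_j)$. Hence $\|x_{n+1}-x_n\|=o(R_j)$. This holds for each fixed $k$, so the bounded sequences
$$v_j=[u,x_n]_{1/R_j},\qquad v'_j=[u,S_nx_n]_{1/R_j}$$
both differ from $z_j$ by $o(1)$.

By (2.2), $\Delta_t(u,x)=t\phi(x,u)-\phi([u,x]_t,u)$. So (2.3) gives
$$\phi(v_j',S_nv_j)\le\frac{\phi(x_n,u)-\phi(S_nx_n,u)}{R_j}+\phi(v_j',u)-\phi(v_j,u)\to0.$$
Since also $\phi(S_nv_j,S_nz_j)\le\phi(v_j,z_j)\to0$, we conclude that $\{z_j\}\in\mathcal Z$. Step 2 now gives $\|x_{n_j}-u\|=o(R_j)$.

If $V<\infty$, this implies $V=0$. If $V=\infty$, it contradicts $\|x_{n_j}\|/R_j\to1$. Thus $V_n\to0$, and $x_n\to u$ by Lemma 2.1. □

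**Corollary 3.4.** *Let $E$ and $C$ be as in Theorem 3.2. Let $\{T_i\}$ be a finite or countable family of $\phi$-nonexpansive self-mappings of $C$ with exactly one common fixed point $u$, and suppose that $u\ne0$. Let $S_n=T_{i(n)}$, where each index recurs with bounded gaps, the bound depending on the index. Then every sequence in $C$ satisfying (3.8), (i) and (ii) converges strongly to $u$.*

*Proof.* We check the NST\*-condition. Let $\{w_n\}\subset C$ be bounded, with $w_n-S_nw_n\to0$ and $w_{n+1}-w_n\to0$. Bounded gaps and uniform continuity give $w_n-T_iw_n\to0$ for each $i$. If $w_{n_j}\rightharpoonup v$, then
$$\phi(v,T_iv)=\lim_j\big[\phi(w_{n_j},T_iv)-\phi(w_{n_j},v)\big]=\lim_j\big[\phi(T_iw_{n_j},T_iv)-\phi(w_{n_j},v)\big]\le0.$$
So $v$ is a common fixed point. □

## 4. Applications to Fixed Point Sets and Periodic Orbits

We use Andô's theorem [12] in the following form. If $\mu$ is finite, the range of a contractive linear projection on $L^p(\mu)$, $p\neq2$, is
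$$Y=\{ey:y\in L^p(\Omega_0,\Sigma_0,|e|^p\mu)\} \tag{4.1}$$
for some $e\in L^p(\mu)$ and some $\sigma$-algebra $\Sigma_0$ of measurable subsets of $\Omega_0=\{e\ne0\}$.

### 4.1. Affine Hulls of Fixed Point Sets

By (1.1), a mapping $S$ is $\phi$-nonexpansive whenever
$$\|Sx\|=\|x\|,\qquad\int Sx\,(Sy)^{\langle r\rangle}d\mu\ge\int x\,y^{\langle r\rangle}d\mu\qquad\text{for all }x,y. \tag{4.2}$$
In our examples the second condition comes from Hölder's inequality. It is an instance of the classical data-processing inequality of information theory.

**Theorem 4.1.** *Let $E=L^p(\mu)$ with $\mu$ finite, $1<p<\infty$, $p\ne2$. A nonempty closed affine subspace of $E$ equals $\overline{\operatorname{aff}}\,F(S)$ for some $\phi$-nonexpansive $S:E\to E$ if and only if it is a point or the range of a contractive linear projection.*

*Proof.* Necessity is contained in Theorem 3.2. Points are realized by constant mappings. For $Y$ as in (4.1), let $\mathbb E$ be the conditional expectation onto $\Sigma_0$ for the measure $|e|^p\mu$. Define
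$$Sx=e\,\big(\mathbb E|x/e|^p\big)^{1/p}\ \text{ on }\Omega_0,\qquad Sx=-x\ \text{ elsewhere}.$$
This mapping preserves norms, and the conditional Hölder inequality gives (4.2). Its fixed points are the elements $ey$ of (4.1) with $y\ge0$, and their affine hull is $Y$. □

### 4.2. Periodic Orbits in Finite Dimensions

Lemmens and van Gaans [21] proved convergence to periodic orbits for norm-nonexpansive mappings with bounded orbits on a class of finite-dimensional spaces. The following counterpart uses their strategy of passing to a limit retraction.

**Theorem 4.2.** *Let $C\subset\ell_p^d$ be closed and doubly convex, $1<p<\infty$, $p\ne2$, and let $S:C\to C$ be $\phi$-nonexpansive with a fixed point. There is an integer $N$, the order of a signed permutation of $d$ coordinates, such that $\{S^{Nn}x\}$ converges for every $x\in C$.*

*Proof.* In case (ii) of Theorem 3.2 take $N=2$. Consider case (iii). By the Arzelà–Ascoli theorem, the cluster points of $\{S^n\}$ for locally uniform convergence form a nonempty compact semigroup. It therefore contains an idempotent $Q=\lim_kS^{n_k}$. This mapping is $\phi$-nonexpansive and commutes with $S$. So $G=F(Q)=Q(C)$ is doubly convex and $S$-invariant.

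For $x_i\in G$, evaluating (3.4) along $n_k$ and along $n_k+1$ gives $\|\sum c_ix_i\|=\|\sum c_iSx_i\|$. Hence $S|_G$ extends to a linear isometry of $Y=\operatorname{span}G$. By Step 1 of Theorem 3.1 and (4.1), $Y$ is isometric to $\ell_p^{d'}$ for some $d'\le d$. The linear isometries of that space are signed permutations. Thus $S^N$ is the identity on $G$ for some $N$ of the stated kind.

Finally, $\phi(S^nx,S^nQx)$ is nonincreasing and tends to $0$ along $n_k$. So $S^{Nn}x\to Qx$. □

## 5. Examples Concerning the Hypotheses

**Example 5.1.** (a) *The exponent $2$ must be excluded.* In the Euclidean plane, the orthogonal projection onto a line missing $0$ satisfies none of the alternatives of Theorem 3.2. Neither does a rotation through a right angle about a nonzero point, nor Edelstein's isometry of $\ell_2$ [11].

(b) *Convexity of $JC$ cannot be omitted.* Let $C=\{x\in\ell_p:x(1)=1\}$ and
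$$S(1,x(2),x(3),\dots)=(1,0,x(2),x(3),\dots).$$
This mapping preserves $\phi$, and its only fixed point is $(1,0,0,\dots)$. No other orbit has a norm-convergent subsequence.

(c) *The even iterates are needed in Theorem 3.2(ii).* If $\|u\|=1$, then $Sx=(2-\|x\|)u$ is $\phi$-nonexpansive by (2.1). It has $F(S)=\{u\}$ and interchanges $0$ and $2u$.

**Example 5.2** (The fixed point must be nonzero). *For each $1<p<\infty$ there is a weakly sequentially continuous $\phi$-nonexpansive $S:\ell_p\to\ell_p$ with $F(S)=\{0\}$ such that the sequence*
$$x_0=(1,0,0,\dots),\qquad x_{n+1}=\tfrac12(x_n+Sx_n)$$
*converges weakly, but not strongly, to $0$.*

*Proof.* As in [3], we move the orbit slowly from each coordinate to the next. For numbers $\varepsilon_k\in[0,1)$, with $\varepsilon_0=0$ and $x(0)=0$, put
$$(Sx)(k)=\big((1-\varepsilon_k)|x(k)|^p+\varepsilon_{k-1}|x(k-1)|^p\big)^{1/p}. \tag{5.1}$$
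Hölder's inequality in each coordinate gives (4.2). The mapping is weakly sequentially continuous, and $F(S)=\{0\}$ if $\varepsilon_k>0$ for all $k\geq1$. The iterates are nonnegative, their norms are nonincreasing, and
$$x_{n+1}(k)\le\tfrac12\big(1+(1-\varepsilon_k)^{1/p}\big)x_n(k)+x_n(k-1). \tag{5.2}$$
By induction, $\sum_nx_n(k)<\infty$ whenever $\varepsilon_1,\dots,\varepsilon_k>0$. In particular, $x_n\rightharpoonup0$ if all the parameters are positive.

Let $L_k=\lim_n\|x_n\|$ for the parameters $(\varepsilon_1,\dots,\varepsilon_k,0,0,\dots)$, so that $L_0=1$. Fix positive $\varepsilon_1,\dots,\varepsilon_{k-1}$. We claim that
$$\liminf_{\varepsilon_k\to0}L_k\ge L_{k-1}. \tag{5.3}$$
The orbit is supported in the first $k+1$ coordinates, all of which lie in $[0,1]$. The first $k-1$ are summable in $n$ and independent of $\varepsilon_k$. The upward steps of coordinate $k$ are at most $x_n(k-1)$, and coordinate $k+1$ is nondecreasing. Hence $\sum_n\|x_{n+1}-x_n\|$ is bounded independently of $\varepsilon_k$. Also, (5.1) gives
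$$\|x_{n+1}-x_n\|\le\sum_{j<k}x_n(j)+\varepsilon_k^{1/p}.$$
By uniform smoothness,
$$\|x_n\|^2-\|x_{n+1}\|^2=\Delta_{1/2}(x_n,Sx_n)\le\omega(\|x_{n+1}-x_n\|)\,\|x_{n+1}-x_n\|,$$
where $\omega$ depends only on $p$ and $\omega(0+)=0$. So for each $\delta>0$ there is $N$ such that $\|x_N\|^2-L_k^2\le\delta$ for all small $\varepsilon_k$. The number $\|x_N\|$ is continuous in $\varepsilon_k$ and is at least $L_{k-1}$ at $\varepsilon_k=0$. This proves (5.3).

We may therefore choose positive $\varepsilon_k$ successively so that $L_k>1/2$ for all $k$. Since $x_n$ depends only on $\varepsilon_1,\dots,\varepsilon_n$, we have $\|x_n\|\ge L_n>1/2$ for every $n$. □

For $p=2$, a translate of Example 5.2 shows that Theorem 3.3 fails in Hilbert space. For $p\ne2$, the example satisfies every hypothesis placed on $S$ in [1, 7]. Thus plain Mann iteration always gives strong convergence in case (ii) of Theorem 3.2 when its weights stay away from $0$ and $1$, while in case (iii) a modification such as (1.4) can still be needed.

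## References

[1] L. Wei and Y. J. Cho, "Iterative schemes for zero points of maximal monotone operators and fixed points of nonexpansive mappings and their applications," *Fixed Point Theory and Applications*, Article ID 168468, 2008.

[2] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[3] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[4] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[5] K. Nakajo and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups," *Journal of Mathematical Analysis and Applications*, vol. 279, pp. 372–379, 2003.

[6] S.-Y. Matsushita and W. Takahashi, "A strong convergence theorem for relatively nonexpansive mappings in a Banach space," *Journal of Approximation Theory*, vol. 134, pp. 257–266, 2005.

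[7] S. Plubtieng and W. Sriprad, "Iterative schemes for fixed points of relatively nonexpansive mappings and their applications," *Abstract and Applied Analysis*, Article ID 301305, 2010.

[8] K. Nakajo, K. Shimoji, and W. Takahashi, "On strong convergence by the hybrid method for families of mappings in Hilbert spaces," *Nonlinear Analysis*, vol. 71, pp. 112–119, 2009.

[9] P. Kocourek, W. Takahashi, and J.-C. Yao, "Fixed point theorems and ergodic theorems for nonlinear mappings in Banach spaces," *Advances in Mathematical Economics*, vol. 15, pp. 67–88, 2011.

[10] A. Całka, "On conditions under which isometries have bounded orbits," *Colloquium Mathematicum*, vol. 48, pp. 219–227, 1984.

[11] M. Edelstein, "On non-expansive mappings of Banach spaces," *Proceedings of the Cambridge Philosophical Society*, vol. 60, pp. 439–447, 1964.

[12] T. Andô, "Contractive projections in $L_p$ spaces," *Pacific Journal of Mathematics*, vol. 17, pp. 391–405, 1966.

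[13] S. J. Bernau and H. E. Lacey, "The range of a contractive projection on an $L_p$-space," *Pacific Journal of Mathematics*, vol. 53, pp. 21–41, 1974.

[14] B. Calvert, "Convergence sets in reflexive Banach spaces," *Proceedings of the American Mathematical Society*, vol. 47, pp. 423–428, 1975.

[15] H. Nagaoka, "Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes," arXiv:1701.07736, 2017.

[16] A. Ohara and H. Ishi, "Doubly autoparallel structure on the probability simplex," arXiv:1711.11456, 2017.

[17] S. Kamimura and W. Takahashi, "Strong convergence of a proximal-type algorithm in a Banach space," *SIAM Journal on Optimization*, vol. 13, pp. 938–945, 2003.

[18] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

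[19] S. Heinrich, "Ultraproducts in Banach space theory," *Journal für die reine und angewandte Mathematik*, vol. 313, pp. 72–104, 1980.

[20] R. E. Bruck, "A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces," *Israel Journal of Mathematics*, vol. 32, pp. 107–116, 1979.

[21] B. Lemmens and O. van Gaans, "Dynamics of non-expansive maps on strictly convex Banach spaces," *Israel Journal of Mathematics*, vol. 171, pp. 425–442, 2009.
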